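\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Alg}{\mathcal{L}}
\newcommand{\Hyp}{\mathbf{H}}
\newcommand{\Dtr}{\mathcal{D}_{tr}}
\newcommand{\para}{\mathrm{para}}
\newcommand{\nz}{\mathrm{nz}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\sgn}{\mathrm{Sgn}}
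\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\idea}[1]{\noindent\textbf{Proof Idea.} \textit{#1}}

\title{Efficient Memorization Requires Over-Parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network can memorize a dataset with far fewer parameters than samples, and the smallest memorization network generalizes. Networks trained in practice are much larger. We prove that polynomial-time algorithms cannot avoid this, whatever depth and real weights they use. First, even when $N$ samples are memorized by a depth-3 network with $N^{1/2+\epsilon}$ parameters, it is NP-hard under randomized reductions to reach training accuracy $0.51$ with $N^{1-\epsilon}$ parameters. Since $O(N)$ parameters can be achieved efficiently, the exponent $1$ is optimal. Second, let $N_\D$ be the number of parameters needed to memorize samples from a distribution $\D$. Unless $\NP=\RP$, no efficient algorithm finds a generalizable network with $N_\D^{2-\epsilon}$ parameters, already on a class of distributions for which $O(N_\D^2)$ parameters and samples are enough for an efficient algorithm. Yu, Gao, Zhang and Miao conjectured that no efficient memorization algorithm generalizes from about $N_\D^2$ samples. Under $\NP\ne\RP$, our result proves this for all algorithms that use at most $N^{1-\epsilon}$ parameters on $N$ samples. Finally, for networks of unrestricted size, we show that the average-case form of the conjectured impossibility is equivalent to the existence of one-way functions.
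\end{abstract}

\section{Introduction}

The memorization problem asks how large a neural network must be to fit a finite dataset. Any $N$ samples in $\R^n$ can be fitted with $O(n+N)$ parameters \cite{baum,zhang}, and well-separated samples with $\overline O(n+\sqrt N)$ parameters \cite{vardi}. Both constructions run in polynomial time. Neither makes use of structure in the labels: they spend as many parameters on a simple rule as on noise.

Generalization depends on using this structure. Yu, Gao, Zhang and Miao \cite{ygzm} introduced the \emph{memorization parameter complexity} $N_\D$ of a distribution $\D$, the least number of parameters that suffices to memorize every sample from $\D$. They proved that memorization networks with at most $N_\D$ parameters generalize from $\overline O(N_\D^2)$ samples, and that finding such networks is NP-hard. Their reduction separates $n+8$ parameters from more than $n+8$, so it leaves room for an efficient algorithm that spends a few extra parameters. They conjectured that, if $\mathrm{P}\ne\NP$, no efficient memorization algorithm generalizes from $\overline O(N_\D^2)$ samples \cite[Conjecture 6.7]{ygzm}. They also proposed computational hardness as an explanation of over-parameterization \cite[Remark 6.8]{ygzm}.

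For this explanation to work, hardness has to persist until the number of parameters is about the number of samples, and it has to hold for every architecture. This paper proves such a result. We have three main theorems.

First, we determine how many parameters an efficient algorithm needs in order to fit a dataset that has a small memorization network.

\begin{theorem}[Informal. Refer to Section \ref{sec-mem}]\label{th-i1}
Let $\epsilon>0$. Given $N$ samples, it is NP-hard to find a network of any depth with $N^{1-\epsilon}$ nonzero parameters and training accuracy $0.51$, under either of the following promises.

(1) The samples are memorized by a fully connected network of depth $3$ with $N^{1/2+\epsilon}$ parameters.

(2) The samples are memorized by one affine function with $N^{\epsilon}$ nonzero parameters.
\end{theorem}

In the worst case, therefore, the classical cost of about one parameter per sample cannot be improved in polynomial time, even on highly compressible data. The theorem also covers networks of any fixed polynomial size that share $N^{1-\epsilon}$ real parameters among their edges, such as convolutional and recurrent ReLU networks.

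Second, we show that efficient generalization requires quadratically more parameters than necessary.

\begin{theorem}[Informal. Refer to Section \ref{sec-gen}]\label{th-i2}
There is a class of distributions $\D$ with separation bound $1$ on which the following hold.

(1) {\bf Lower bound}. Unless $\NP=\RP$, no efficient algorithm reaches accuracy $0.51$ with $N_\D^{2-\epsilon}$ parameters, from any polynomial number of samples.

(2) {\bf Upper bound}. An efficient memorization algorithm generalizes with $O(N_\D^2)$ parameters from $O(N_\D^2)$ samples.
\end{theorem}

The exponent $2$ for parameters coincides with the exponent $2$ for samples in \cite{ygzm}. At the sample size $N\approx N_\D^2$, learning this class is NP-hard with $N^{1-\epsilon}$ parameters and easy with $O(N)$ parameters. In particular, under $\NP\ne\RP$, the conjecture holds for all algorithms that are \emph{under-parameterized}, meaning that they use at most $N^{1-\epsilon}$ parameters for some fixed $\epsilon>0$.

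Finally, we remove the restriction on the size and consider distributions drawn by an efficient random process.

\begin{theorem}[Informal. Refer to Section \ref{sec-owf}]\label{th-i3}
If one-way functions do not exist, then for every such process an efficient memorization algorithm has expected error $O(N_\D^2/N)$ on almost all $\D$. If they exist, then for some such process no efficient algorithm generalizes from any polynomial number of samples.
\end{theorem}

\begin{remark}
We do not prove the conjecture of \cite{ygzm} in full. Our reductions are randomized, and the worst-case statement for over-parameterized algorithms remains open. By Theorem \ref{th-i3}, any efficiently generated family of distributions that defeats those algorithms would yield one-way functions.
\end{remark}

\noindent\textbf{Main Contributions}.
\begin{itemize}
\item We prove that efficient memorization needs $N^{1-\epsilon}$ parameters on compressible data, with no restriction on depth or weights. This gives the optimal inapproximability factor $N^{1-\epsilon}$ for the least number of nonzero parameters.
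\item We prove a quadratic gap between the smallest generalizable network and the networks that can be found efficiently. The gap is tight for our class of distributions, and it settles the under-parameterized case of the conjecture under $\NP\ne\RP$.
\item We characterize when efficient memorization achieves sample complexity $O(N_\D^2)$ on average.
\end{itemize}

\section{Related work}

\textbf{Memorization}.
Constructions of linear size go back to Baum \cite{baum}. Vardi, Yehudai and Shamir \cite{vardi} reach $\overline O(\sqrt N)$ parameters for separated data, which matches the VC-dimension bounds \cite{gj,bhlm}. Without separation, some datasets need $\Omega(N)$ parameters \cite{sontag,siegel}. Like \cite{siegel}, we use exponentially close points with opposite labels. Those lower bounds concern datasets that have no small network, whereas ours concern finding a small network that exists.

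\textbf{Hardness of Training}.
Training a prescribed architecture is NP-hard \cite{br,gkmr}, as is minimizing the number of neurons at a fixed depth \cite{lee}, or the number of parameters over all depths \cite{ygzm}. Khot and Saket \cite{ks} show that it is hard to learn an intersection of two halfspaces by a function of any constant number of halfspaces. Garg et al.\ \cite{garg} construct learning tasks for which efficient learners need much longer models. They assume one-way functions and measure models in bits.

For general programs, Hirahara \cite{hirahara} proved NP-hardness of learning with a subpolynomial gap in description length; see \cite{hn26,cdgs} for later work. A bound on description length gives only a weak bound on real parameters, because a deep network with $W$ parameters can store about $W^2$ labels. We follow Hirahara's plan of sharing the label among the coordinates and masking each coordinate independently. Our masks are random real scalings, and our analysis counts real degrees of freedom. The source of hardness is the recent theorem of Hair and Sahai \cite{hs} on the minimum distance of linear codes, which we use as a black box.

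\textbf{Learning and Cryptography}.
Pseudorandom functions rule out efficient learning of circuits \cite{valiant,ggm}. There are barriers to basing the same conclusion on NP-hardness \cite{abx}, which Blanc et al.\ \cite{bkst} avoid for certain classes by limiting the number of samples. Conversely, learning is possible on average when one-way functions do not exist \cite{ilevin,bfkl,hn23}. Theorem \ref{th-i3} uses the posterior sampling method of this line of work. What we add is a sample bound that depends only on the $N_\D$ of the distribution at hand, however long its description is.

\section{Notation}

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the maximum norm, and $\odot$ for the coordinatewise product. The symbol $\overline O$ hides logarithmic factors. We mostly follow the notation of \cite{ygzm}.

\subsection{Neural network}
Let $\sigma(t)=\max\{t,0\}$. A fully connected network $\F:\R^n\to\R$ of depth $L+1$ has $L\ge0$ hidden layers $X_l=\sigma(W_lX_{l-1}+b_l)\in\R^{n_l}$, where $X_0=x$, and an affine output. With $n_0=n$ and $n_{L+1}=1$, its number of parameters is counted as in \cite{ygzm}:
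$$\para(\F)=\sum_{l=0}^L n_l(n_{l+1}+1).$$
In an \emph{acyclic network}, each neuron and the output may read all inputs and all earlier neurons. Weights and biases are arbitrary real numbers.

Let $\nz(\F)$ be the number of nonzero weights and biases, and $\df(\F)$ the number of \emph{distinct} nonzero values among them. Let $\Hyp(n,T,W)$ be the set of acyclic networks on $\R^n$ with at most $T$ hidden neurons and $\df(\F)\le W$. We have $\df(\F)\le\nz(\F)\le\para(\F)$. After neurons without outgoing weights are deleted, a network with $\nz(\F)\le W$ belongs to $\Hyp(n,W,W)$.

\subsection{Data distribution}
Let $\D(n,c)$ be the set of distributions on $[0,1]^n\times\{-1,1\}$ in which points with different labels are at Euclidean distance at least $c$. The accuracy of $\F$ is $A_\D(\F)=\PP_{(x,y)\sim\D}(\sgn(\F(x))=y)$, where $\sgn(0)=-1$. A dataset is a finite list of labeled points, and accuracy on it refers to the uniform distribution on the list. We write $\Dtr\sim\D^N$ for a list of $N$ independent samples.

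\subsection{Memorization algorithm}
A network \emph{memorizes} a dataset if its accuracy on the dataset is $1$. A \emph{memorization algorithm} returns such a network for every dataset in which no point has two labels. An algorithm is \emph{efficient} if it runs in time polynomial in the bit-size of its rational input. Algorithms may be randomized.

\begin{definition}[\cite{ygzm}]
The \emph{memorization parameter complexity} $N_\D$ is the least $s$ such that, for every $N$ and with probability $1$, $\Dtr\sim\D^N$ is memorized by a network with $\para(\F)\le s$.
\end{definition}

We always have $N_\D\ge n$. If $\D$ has finite support, $N_\D$ is the least $\para(\F)$ with $A_\D(\F)=1$. The following standard bound is our benchmark; Appendix \ref{app-rote} recalls its proof.

\begin{proposition}\label{prop-rote}
There is an efficient memorization algorithm whose output on $N$ samples in $[0,1]^n$ satisfies $\para(\F)=O(n+N)$ and $\nz(\F)=O(N)$.
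\end{proposition}

We call it \emph{NP-hard to distinguish} two cases YES and NO if a randomized polynomial-time reduction maps every satisfiable formula to a YES instance, and every unsatisfiable formula to a NO instance with probability at least $0.9$. An efficient distinguisher then gives $\NP\subseteq\mathrm{BPP}$, and hence $\NP=\RP$ \cite{ko}.

\section{Number of parameters needed for efficient memorization}\label{sec-mem}

In this section, we show that Proposition \ref{prop-rote} is essentially the best guarantee available in polynomial time, even when a much smaller memorization network exists.

\begin{theorem}\label{th-mem}
Fix $\epsilon\in(0,1/4)$ and $k\in\Z_+$. For datasets of $N$ points in $[0,1]^n$ with $n\le N$, it is NP-hard to distinguish YES$_1$ from NO, and it is NP-hard to distinguish YES$_2$ from NO.
\begin{description}
\item[YES$_1$:] A fully connected network of depth $3$ with $\para(\F)\le N^{1/2+\epsilon}$ memorizes the dataset.
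\item[YES$_2$:] An affine function with $\nz(\F)\le N^{\epsilon}$ memorizes the dataset.
\item[NO:] Every $\F\in\Hyp(n,N^k,N^{1-\epsilon})$ has accuracy at most $0.501$ on the dataset.
\end{description}
\end{theorem}

\idea{We start from a linear code in $\R^d$ that either has a very sparse nonzero word or has only dense ones. The dataset has $\lambda$ groups. In each group we rescale the coordinates of the orthogonal complement of the code at random, and place $d$ pairs of oppositely labeled points very close to the resulting subspace. A sparse codeword separates all pairs and involves few scalings, which gives a small network. When all codewords are dense, a network must fix about $d$ real numbers per group, either to follow the subspace or to separate the pairs one by one. We make this precise by rounding the hyperplanes of the network to $B$ bits, where $B$ is much larger than its number of neurons. At this precision one parameter accounts for only $O(B)$ bits, whatever the depth. The proof is in Appendix \ref{app-mem}.}

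\begin{corollary}\label{cor-apx}
Unless $\NP=\RP$, for no $\epsilon>0$ can an efficient algorithm approximate the least $\nz(\F)$ of a memorization network within a factor $N^{1-\epsilon}$, or the least $\para(\F)$ within a factor $N^{1/2-\epsilon}$.
\end{corollary}

The corollary follows by applying Theorem \ref{th-mem} with a smaller $\epsilon$. The first exponent is optimal, since Proposition \ref{prop-rote} achieves the factor $O(N)$.

\begin{remark}
The NO case allows arbitrary depth and $N^k$ neurons, so the network can simulate large Boolean circuits using only a few distinct weights. What it lacks is real degrees of freedom. There is no conflict with the $\overline O(\sqrt N)$ construction of \cite{vardi}, whose size grows with the logarithm of the inverse separation. Separated data are treated next.
\end{remark}

\section{Number of parameters needed for efficient generalization}\label{sec-gen}

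We now pass from datasets to distributions with separation bound $1$. We give a lower bound and a matching upper bound for the following class.

\begin{definition}
A distribution $\D\in\D(n,c)$ on rational points is a \emph{switching distribution} if there are affine functions $\ell_1,\dots,\ell_n$ such that every $(x,y)$ in its support satisfies $a:=nx_1\in[n]$ and $y\,\ell_a(x)>0$.
\end{definition}

In other words, the first coordinate names one of $n$ tasks, and each task is linearly separable.

\subsection{Lower bound for under-parameterized algorithms}

\begin{theorem}\label{th-gen}
Fix $\epsilon\in(0,1/2)$. Let $\D\in\D(n,1)$ be the uniform distribution on a given list of $n^4$ points. It is NP-hard to distinguish the following cases.
\begin{description}
\item[YES:] $\D$ is a switching distribution, and a network of depth $3$ with at most $n^{1+\epsilon}$ parameters has accuracy $1$. In particular, $N_\D\le n^{1+\epsilon}$.
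\item[NO:] Every network with $\para(\F)\le n^{2-\epsilon}$ has $A_\D(\F)<0.51$.
\end{description}
\end{theorem}

\idea{We draw $n^4$ samples from the dataset of Theorem \ref{th-mem} and write the index of each sample in unused coordinates. The indices separate the points. They are independent of the labels, and there are too many of them for a network with $n^{2-\epsilon}$ parameters to memorize. The proof is in Appendix \ref{app-gen}, together with that of the next corollary.}

\begin{corollary}\label{cor-conj}
Assume $\NP\ne\RP$. Let $\epsilon\in(0,1/2)$, let $p$ be a polynomial, and let $\psi(s)=s^{o(1)}$, for example a power of $\ln s$. No efficient algorithm $\Alg$ has either of the following guarantees for all switching distributions $\D\in\D(n,1)$, where $\F=\Alg(\Dtr)$ and $\Dtr\sim\D^N$.

(1) If $N\ge p(N_\D)$, then $A_\D(\F)\ge0.51$ and $\para(\F)\le N_\D^{2-\epsilon}$ with probability at least $2/3$.

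(2) If $N\ge N_\D^2\,\psi(N_\D)$, then $A_\D(\F)\ge0.51$ and $\para(\F)\le N^{1-\epsilon}$ with probability at least $2/3$.
\end{corollary}

\begin{remark}
Part (2) is the conclusion of \cite[Conjecture 6.7]{ygzm} for under-parameterized algorithms. The obstruction is computational only. For suitable $p$ and $\psi$, the algorithm that returns a smallest memorization network has both guarantees \cite[Theorem 6.5]{ygzm}.
\end{remark}

\begin{remark}
Read as a statement about a dataset with $M=n^4$ points at pairwise distance at least $1$, Theorem \ref{th-gen} says that memorizing with $M^{1/2-\epsilon}$ parameters is NP-hard even when $M^{1/4+\epsilon}$ suffice. Thus the construction of \cite{vardi} also cannot be improved efficiently on compressible data.
\end{remark}

\subsection{Efficient algorithm with over-parameterization}

\begin{theorem}\label{th-up}
There are an efficient memorization algorithm $\Alg$ and an absolute constant $C$ with the following property. For every switching distribution $\D$ and $\Dtr\sim\D^N$, the network $\Alg(\Dtr)$ has depth $2$ and at most $Cn^2\le CN_\D^2$ parameters. Moreover, for $\epsilon,\delta\in(0,1)$,
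$$N\ge C\,\frac{N_\D^2\ln(2/\epsilon)+\ln(1/\delta)}{\epsilon}\quad\text{implies}\quad \PP\big(A_\D(\Alg(\Dtr))\ge1-\epsilon\big)\ge1-\delta .$$
\end{theorem}

\idea{Solve one linear program for each task, and select the right solution with one hidden layer. The proof is in Appendix \ref{app-up}.}

\vskip5pt
Together, Corollary \ref{cor-conj} and Theorem \ref{th-up} give a class of distributions on which over-parameterization is necessary and sufficient for efficient learning from about $N_\D^2$ samples, up to factors $N^{\epsilon}$.

\section{Efficient memorization without a restriction on size}\label{sec-owf}

It remains to consider algorithms whose output may have any polynomial size. We determine when they achieve sample complexity $O(N_\D^2)$ in the average case.

\begin{definition}
A \emph{generator} $\G$ is a randomized polynomial-time algorithm that, on input $1^n$, outputs a Boolean circuit sampling some $\D\in\bigcup_{c>0}\D(n,c)$. The coordinates of the samples are multiples of $2^{-b(n)}$ for a fixed polynomial $b$.
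\end{definition}

The memorization algorithm receives only samples from $\D$. Neither it nor the generator needs to know $N_\D$ or a small network for $\D$. As is usual for such equivalences, one-way functions are understood in the infinitely-often sense: every efficient inverter fails on infinitely many input lengths.

\begin{theorem}\label{th-owf}
There is an absolute constant $C$ such that the following are equivalent.

(1) One-way functions do not exist.

(2) For every generator $\G$ there is an efficient memorization algorithm $\Alg$ such that, for all large $n$ and all $N$, with probability at least $1-1/n$ over $\D\sim\G(1^n)$,
$$\E_{\Dtr\sim\D^N,\,\Alg}\big[1-A_\D(\Alg(\Dtr))\big]\le C\,N_\D^2/N .$$

(3) For every generator with $N_\D\le n^{O(1)}$, some efficient algorithm using polynomially many samples has expected accuracy at least $0.51$ for all large $n$.
\end{theorem}

\idea{Without one-way functions, the label of a test point can be sampled efficiently from its posterior distribution. Conditioning the prior on an event of probability $\pi$ changes all the posterior predictions by a total relative entropy of at most $\ln(1/\pi)$. Hence this one predictor competes with the best predictor for networks with $s$ parameters, for every $s$ at once. The converse uses pseudorandom functions. The proof is in Appendix \ref{app-owf}.}

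\begin{remark}
The equivalence of (2) and (3) shows that nothing lies between the two extremes. If weak efficient learning from polynomially many samples is possible for all generators, then $O(N_\D^2)$ samples are enough for all generators.
\end{remark}

\section{Conclusion}

A memorization network with few parameters generalizes, but it may be out of reach of every efficient algorithm. We proved that this difficulty lasts until the number of parameters nearly equals the number of samples, at every depth and for arbitrary real weights. On switching distributions it ends exactly there. Beyond that point, efficient generalization from $O(N_\D^2)$ samples is possible on average precisely when one-way functions do not exist.

\textbf{Limitation and future work}.
The worst-case conjecture of \cite{ygzm} remains open for over-parameterized algorithms, and we do not know how to replace $\NP\ne\RP$ by $\mathrm{P}\ne\NP$. Our hard datasets are worst-case instances whose coordinates have polynomially many bits. The proof uses piecewise linearity, so smooth activations need a further argument. It is also open whether NP-hardness gives a gap larger than quadratic for $\para(\F)$ on general distributions.

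\begin{thebibliography}{99}\small
\bibitem{abx} B. Applebaum, B. Barak, D. Xiao. On basing lower-bounds for learning on worst-case assumptions. FOCS, 2008.
\bibitem{bhlm} P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.
\bibitem{baum} E. Baum. On the capabilities of multilayer perceptrons. J. Complexity, 1988.
\bibitem{bkst} G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.
\bibitem{bfkl} A. Blum, M. Furst, M. Kearns, R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO, 1993.
\bibitem{br} A. Blum, R. Rivest. Training a 3-node neural network is NP-complete. Neural Networks, 1992.
\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. J. ACM, 1989.
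\bibitem{cdgs} B. Cavalar, S. de Rezende, M. Gray, R. Santhanam. ETH-hardness of learning monotone circuits and approximating their size. arXiv:2607.12331, 2026.
\bibitem{garg} S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody, M. Wang. Overparameterization from computational constraints. NeurIPS, 2022.
\bibitem{gkmr} S. Goel, A. Klivans, P. Manurangsi, D. Reichman. Tight hardness results for training depth-2 ReLU networks. ITCS, 2021.
\bibitem{gj} P. Goldberg, M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
\bibitem{ggm} O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. J. ACM, 1986.
\bibitem{hs} I. Hair, A. Sahai. Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869, 2026.
\bibitem{hill} J. H{\aa}stad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.
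\bibitem{hlw} D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. Information and Computation, 1994.
\bibitem{hirahara} S. Hirahara. NP-hardness of learning programs and partial MCSP. FOCS, 2022.
\bibitem{hn23} S. Hirahara, M. Nanashima. Learning in Pessiland via inductive inference. FOCS, 2023.
\bibitem{hn26} S. Hirahara, M. Nanashima. A sharp characterization of Pessiland. ECCC TR26-052, 2026.
\bibitem{ilevin} R. Impagliazzo, L. Levin. No better ways to generate hard NP instances than picking uniformly at random. FOCS, 1990.
\bibitem{iluby} R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. FOCS, 1989.
\bibitem{ks} S. Khot, R. Saket. On the hardness of learning intersections of two halfspaces. JCSS, 2011.
\bibitem{ko} K.-I. Ko. Some observations on the probabilistic algorithms and NP-hard problems. Information Processing Letters, 1982.
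\bibitem{lee} S. Lee. NP-hardness of minimizing neurons in two-hidden-layer ReLU neural networks. arXiv:2610.11313, 2026.
\bibitem{siegel} J. Siegel. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. arXiv:2302.00834, 2023.
\bibitem{sontag} E. Sontag. Shattering all sets of $k$ points in ``general position'' requires $(k-1)/2$ parameters. Neural Computation, 1997.
\bibitem{valiant} L. Valiant. A theory of the learnable. Comm. ACM, 1984.
\bibitem{vardi} G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. ICLR, 2022.
\bibitem{ygzm} L. Yu, X.-S. Gao, L. Zhang, Y. Miao. Generalizability of memorization neural networks. NeurIPS, 2024.
\bibitem{zhang} C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. ICLR, 2017.
\end{thebibliography}

\appendix

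\section{Proof of Proposition \ref{prop-rote}}\label{app-rote}

\begin{proof}
Remove repeated points. Choose coordinates $j_1,\dots,j_m$ one at a time, each distinguishing two points that agree on the earlier ones. After $m<N$ steps all points are distinguished. For each pair of points, fewer than $N$ positive integers $t$ give the pair the same value of $h(x)=\sum_{i}t^ix_{j_i}$. So some $t\le N^3$ makes $h$ injective on the dataset. The first hidden layer is the single neuron $\sigma(h(x))=h(x)$. A second hidden layer with at most $N$ neurons interpolates the labels by a piecewise linear function of $h$.
\end{proof}

\section{Proof of Theorem \ref{th-mem}}\label{app-mem}

After recalling two known results, we construct the dataset and its small network. We then count the hyperplanes that a network can have, and show that a fixed collection of hyperplanes rarely fits the dataset.

\subsection{Two known results}

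\begin{theorem}[Hair and Sahai \cite{hs}, for the field $\Q$]\label{th-hs}
Fix $\eta\in(0,1)$. Given a basis of a subspace $\mathcal C\subseteq\Q^d$ and an integer $\kappa$, it is NP-hard to distinguish whether the minimum Hamming weight of a nonzero vector of $\mathcal C$ is at most $\kappa$ or greater than $\kappa d^{1-\eta}$.
\end{theorem}

Instances with $\mathcal C=0$, $\kappa=0$, $\kappa\ge d^\eta$ or bounded $d$ can be decided directly, so we exclude them. From now on $d$ is larger than a constant depending on the fixed parameters. Compute $P\in\Z^{d\times d}$ with kernel $\mathcal C$, and put $\Delta=\lfloor d^{1-\eta}\rfloor$. Rational vectors are independent over $\Q$ exactly when they are independent over $\R$. Hence it is NP-hard to distinguish these cases:
\begin{description}
\item[(Y)] $Pw=0$ for some $w\ne0$ with at most $d^\eta$ nonzero coordinates.
\item[(N)] Any $\Delta$ columns of $P$ are linearly independent over $\R$.
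\end{description}

Let $H\ge2$ be an integer bounding the entries of $P$ in absolute value, and let $Q=(dH)^d$. Every minor of $P$ has absolute value at most $Q$, and $\|P\xi\|,\|P^\top\xi\|\le Q\|\xi\|$ for all $\xi$. In case (N),
\begin{equation}\label{eq-cramer}
\|P\xi\|\ge\|\xi\|/Q\qquad\text{whenever $\xi$ has at most $\Delta$ nonzero coordinates.}
\end{equation}
Indeed, the $m$ columns in the support of $\xi$ contain an invertible integer $m\times m$ submatrix. By Cramer's rule, its inverse has operator norm at most $m!\,H^{m-1}\le Q$.

\begin{lemma}[Warren's bound, see \cite{gj}]\label{lem-warren}
Any $m\ge1$ real polynomials of degree at most $q\ge1$ in $W$ variables have at most $(8eqm)^W$ sign vectors in $\{-,0,+\}^m$.
\end{lemma}

A network in $\Hyp(n,T,W)$ is given by a \emph{template} and a vector $\omega\in\R^W$. The template has $T$ ordered neurons and assigns to each possible weight and bias either $0$ or one of the symbols $\omega_1,\dots,\omega_W$. If $T\ge n$, the number of templates is at most
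\begin{equation}\label{eq-templates}
(W+1)^{(T+1)(n+T+1)}\le2^{6T^2W}.
\end{equation}
For $S\subseteq[T]$, let $\F_S$ be obtained by replacing $\sigma$ with the identity at the neurons in $S$ and with $0$ at the others. The output and all pre-activations of $\F_S$ are affine in $x$. For a fixed template, their coefficients are polynomials of degree at most $T+1$ in $\omega$. Their signs at $x$, over all $S$, determine the activation pattern of $\F$ at $x$ neuron by neuron, and then determine $\sgn(\F(x))$. By Lemma \ref{lem-warren}, one template therefore gives at most $(8e(T+1)^22^Tm)^W$ labelings of $m$ points.

A fully connected architecture with at most $s$ parameters has at most $s$ hidden neurons, so there are at most $2^s$ such architectures on $\R^n$. We obtain the following standard bound \cite{gj}.

\begin{lemma}\label{lem-vc}
Networks on $\R^n$ with $\para(\F)\le s$ give $2^{O(s^2+s\log m)}$ labelings of $m$ points. Their VC dimension is $O(s^2)$.
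\end{lemma}

\subsection{Construct the dataset}\label{app-data}

Let $n=2d$, and let $\lambda\in[d]$ and $T\ge n$ be integers with $T\le d^{O(1)}$. Put
$$W=\Big\lfloor\frac{\lambda\Delta}{20000}\Big\rfloor,\qquad B=100\,(T^2+\lceil\log_2Q\rceil),\qquad \rho=2^{-B}.$$
We will use repeatedly that
\begin{equation}\label{eq-small}
Q\le\rho^{-0.01},\qquad 2^{d+1}\le2^T\le\rho^{-0.01}.
\end{equation}
Let $\nu\in\Q^d$ have coordinates $\nu_i=(3Q)^{-i}$. For $a\in[\lambda]$ and $j\in[d]$, draw independently and uniformly
$$g_a\in([1,2)\cap\rho\Z)^d,\qquad r_{a,j}\in([0,1)\cap\rho\Z)^d,$$
and let $u_{a,j}=P^\top r_{a,j}$. For $z\in\R^d$, write
$$x(a,z)=\Big(\frac an,\ \frac12+\frac{z_1}{8Q},\dots,\frac12+\frac{z_d}{8Q},\ 0,\dots,0\Big)\in\R^n .$$
The dataset $\mathcal E$ consists of the $2\lambda d$ labeled points
$$\Big(x\big(a,\ g_a\odot(u_{a,j}+y\rho\nu)\big),\ y\Big),\qquad a\in[\lambda],\quad j\in[d],\quad y\in\{-1,1\}.$$
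We call $a$ the \emph{group} and $(a,j)$ the \emph{pair} of such a point. Since $\|g_a\odot(u_{a,j}+y\rho\nu)\|\le2(Q+1)\le4Q$, the points lie in $[0,1]^n$. The construction takes polynomial time.

\subsection{Construct the small network}

\begin{lemma}\label{lem-switch}
Let $\ell_1,\dots,\ell_m$ be affine functions with $m\le n$. There is a network with one hidden layer of width $2m$ that equals $\ell_a(x)$ whenever $x\in[0,1]^n$ and $nx_1=a\in[m]$. It reads only $x_1$ and the coordinates used by the $\ell_a$, and it can be computed in polynomial time when they are rational.
\end{lemma}
\begin{proof}
Put $\ell_0=0$, choose $R\ge2|\ell_a(x)-\ell_{a-1}(x)|$ for all $a$ and all $x\in[0,1]^n$, and let $h_a(x)=R(nx_1-a+1/2)$. Take
$$\F=\sum_{a=1}^m\big(\sigma(h_a+\ell_a-\ell_{a-1})-\sigma(h_a)\big).$$
When $nx_1$ is an integer, the $a$-th term is $\ell_a-\ell_{a-1}$ for $a\le nx_1$ and $0$ otherwise. The sum telescopes.
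\end{proof}

\begin{lemma}\label{lem-yes}
In case (Y), each group of $\mathcal E$ is strictly separated by an affine function with at most $d^\eta+1$ nonzero coefficients. Moreover, $\mathcal E$ is memorized by a fully connected network of depth $3$ with $O(d^{1+\eta})$ parameters. These functions ignore the last $d-1$ coordinates.
\end{lemma}
\begin{proof}
Let $w$ be a nonzero vector of minimum Hamming weight in $\ker P$, and let $J$ be its support, so $|J|\le d^\eta$. By minimality, the columns indexed by $J$ have a one-dimensional kernel. By Cramer's rule, we may thus scale $w$ to an integer vector with $\|w\|\le Q$. The first nonzero term of $\sum_iw_i(3Q)^{-i}$ then dominates the rest, so $\langle w,\nu\rangle\ne0$. Choose the sign of $w$ so that $\langle w,\nu\rangle>0$.

Define affine functions, reading only the coordinates that correspond to $J$, by
$$\ell_a(x(a,z))=\sum_{i\in J}w_iz_i/g_{a,i}.$$
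At a point of pair $(a,j)$ with label $y$, the value is $\langle Pw,r_{a,j}\rangle+y\rho\langle w,\nu\rangle=y\rho\langle w,\nu\rangle$, which has sign $y$.

The first hidden layer copies $x_1$ and these $|J|$ coordinates, all of which are nonnegative. The second hidden layer is given by Lemma \ref{lem-switch}. The number of parameters is $n(|J|+2)+(|J|+1)(2\lambda+1)+4\lambda=O(d^{1+\eta})$.
\end{proof}

\subsection{Count the hyperplanes of a network}

Let $\F\in\Hyp(n,T,W)$. For $a\in[\lambda]$ and $S\subseteq[T]$, write
$$\F_S(x(a,z))=\alpha_0+\langle\alpha,z\rangle,\qquad\alpha=(\alpha_1,\dots,\alpha_d).$$
Discard $S$ if $\alpha=0$ or $|\alpha_0|>Q^2\|\alpha\|$. Otherwise, round every coordinate of $(\alpha_0,\alpha)/\|\alpha\|$ down to a multiple of $\rho$. The result $(v_0,v)$ satisfies $\|v\|=1$. Let $\V_a$ be the set of all these results, so that $|\V_a|\le2^T$.

We call $(\V_1,\dots,\V_\lambda)$ the \emph{signature} of $\F$. It does not depend on the random vectors $g_a$ and $r_{a,j}$. We say that $(v_0,v)$ \emph{hits} the pair $(a,j)$ if
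$$|v_0+\langle v,\ g_a\odot u_{a,j}\rangle|\le Q^2\rho .$$

\begin{lemma}\label{lem-hit}
If $\F$ classifies both points of the pair $(a,j)$ correctly, then some element of $\V_a$ hits the pair.
\end{lemma}
\begin{proof}
Let $z(t)=g_a\odot(u_{a,j}+t\nu)$ and $f(t)=\F(x(a,z(t)))$. Then $f$ is continuous and $f(-\rho)\le0<f(\rho)$. Let $t_0$ be its largest zero in $[-\rho,\rho]$. On a short open interval to the right of $t_0$, the set $S$ of active neurons is constant and $f$ is positive. For this $S$, continuity gives $\alpha_0+\langle\alpha,z(t_0)\rangle=0$, and positivity gives $\alpha\ne0$.

Since $\|z(t_0)\|\le4Q$, we have $|\alpha_0|\le4dQ\|\alpha\|\le Q^2\|\alpha\|$, so $S$ is not discarded. After normalization, replacing $t_0$ by $0$ changes the value by at most $2d\rho$. Rounding the coefficients changes it by at most $\rho+2dQ\rho$. The total is at most $Q^2\rho$.
\end{proof}

The next lemma bounds the contribution of each real parameter by $2B$ bits, although a signature may list exponentially many hyperplanes.

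\begin{lemma}\label{lem-count}
The networks in $\Hyp(n,T,W)$ have at most $\rho^{-2W}$ different signatures.
\end{lemma}
\begin{proof}
Fix a template. For every $a$ and $S$, consider the following polynomials in $\omega$:
$$\alpha_i-\tau\alpha_{i'},\qquad 0\le i\le d,\quad i'\in[d],\quad\tau\in\rho\Z\cap[-Q^2,Q^2].$$
Their signs determine the signature. Indeed, $\tau=0$ gives the signs of the $\alpha_i$, and $\tau=\pm1$ identifies an index $i'$ with $|\alpha_{i'}|=\|\alpha\|$. If $\alpha\ne0$, the comparisons with this $\alpha_{i'}$ decide whether $S$ is discarded and give all rounded ratios.

There are $m\le\lambda2^Td(d+1)\cdot3Q^2/\rho$ polynomials, each of degree at most $T+1$. By \eqref{eq-small}, $8e(T+1)m\le\rho^{-3/2}$. By Lemma \ref{lem-warren}, the template has at most $\rho^{-3W/2}$ signatures. By \eqref{eq-templates}, there are at most $\rho^{-W/2}$ templates.
\end{proof}

\subsection{A fixed signature hits few pairs}

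Throughout this subsection we assume case (N). Call $v\in\R^d$ \emph{aligned} with $g$ if $\|P(v\odot g)\|\le\rho^{1/2}$.

\begin{lemma}\label{lem-align}
Fix $(v_0,v)$ with $\|v\|=1$.

(1) The probability that $v$ is aligned with $g_a$ is at most $\rho^{\Delta/5}$.

(2) For fixed $g_a$ with which $v$ is not aligned, $(v_0,v)$ hits the pair $(a,j)$ with probability at most $\rho^{1/5}$.
\end{lemma}
\begin{proof}
Each coordinate of $g_a$ or $r_{a,j}$ falls in a given interval of length $l$ with probability at most $l+\rho$.

(1) Let $I=\{i:|v_i|\ge\rho^{1/4}\}$. Suppose first that $|I|\le\Delta$. The part of $v\odot g_a$ on $I$ has norm at least $1$, and the remaining part has norm at most $2\rho^{1/4}$. By \eqref{eq-cramer} and \eqref{eq-small},
$$\|P(v\odot g_a)\|\ge1/Q-2Q\rho^{1/4}\ge\rho^{0.01}-2\rho^{0.24}>\rho^{1/2}.$$
So $v$ is never aligned.

Otherwise, choose $I'\subseteq I$ with $|I'|=\Delta$ and fix the coordinates of $g_a$ outside $I'$. If $v$ is aligned with two completions $g$ and $g'$, then \eqref{eq-cramer} gives $\|v\odot(g-g')\|\le2Q\rho^{1/2}$. Hence $|g_i-g_i'|\le2Q\rho^{1/4}$ for all $i\in I'$. The aligned completions therefore lie in a box whose probability is at most $(2Q\rho^{1/4}+\rho)^\Delta\le\rho^{\Delta/5}$.

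(2) We have $\langle v,g_a\odot u_{a,j}\rangle=\langle P(v\odot g_a),r_{a,j}\rangle$. Some coordinate of $r_{a,j}$ has a coefficient larger than $\rho^{1/2}$ in absolute value. Fix the other coordinates. A hit confines this coordinate to an interval of length at most $2Q^2\rho^{1/2}$, and $2Q^2\rho^{1/2}+\rho\le\rho^{1/5}$.
\end{proof}

\begin{lemma}\label{lem-no}
With probability at least $0.99$, every $\F\in\Hyp(n,T,W)$ has accuracy at most $0.501$ on $\mathcal E$.
\end{lemma}
\begin{proof}
Fix a signature. Call group $a$ \emph{covered} if at least $\Delta$ of its $d$ pairs are hit by elements of $\V_a$.

By Lemma \ref{lem-align}(1), some element of $\V_a$ is aligned with $g_a$ with probability at most $2^T\rho^{\Delta/5}$. Given a $g_a$ for which this does not happen, the pairs are hit independently, each with probability at most $2^T\rho^{1/5}$. By \eqref{eq-small},
$$\PP(a\text{ is covered})\le2^T\rho^{\Delta/5}+2^d\big(2^T\rho^{1/5}\big)^\Delta\le2^{d+1}\rho^{0.19\Delta}\le\rho^{\Delta/6}.$$
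The groups are independent, so at least $\lambda/1000$ of them are covered with probability at most $2^\lambda\rho^{\lambda\Delta/6000}$. By Lemma \ref{lem-count}, the probability that this happens for some signature is at most
$$\rho^{-2W}\,2^\lambda\rho^{\lambda\Delta/6000}\le\big(2\rho^{\Delta/15000}\big)^\lambda\le0.01 .$$

Outside this event, every signature hits at most a fraction $0.001+\Delta/d\le0.002$ of all pairs. By Lemma \ref{lem-hit}, a network misclassifies a point in every pair that its signature does not hit. Its accuracy is thus at most $0.501$.
\end{proof}

\subsection{The proof of Theorem \ref{th-mem}}

\begin{proof}
Apply the construction with $\eta=\epsilon/2$, $N=2\lambda d\ge n$ and $T=N^k$.

For YES$_1$, take $\lambda=d$, so that $N=2d^2$. In case (Y), Lemma \ref{lem-yes} gives a network of depth $3$ with $O(d^{1+\eta})\le N^{1/2+\epsilon}$ parameters.

For YES$_2$, take $\lambda=1$, so that $N=2d$. In case (Y), Lemma \ref{lem-yes} gives an affine function with at most $d^\eta+1\le N^\epsilon$ nonzero parameters.

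For both choices, $W=\Omega(Nd^{-\eta})$, so $W\ge N^{1-\epsilon}$ for large $d$. In case (N), Lemma \ref{lem-no} gives NO with probability at least $0.99$.
\end{proof}

\section{Proof of Theorem \ref{th-gen}}\label{app-gen}

\begin{proof}
Construct $\mathcal E$ as in Appendix \ref{app-data}, with $\eta=\epsilon/2$, $\lambda=d$ and $T=n^2$. Put $s=n^{2-\epsilon}$, so that $s\le W$ for large $d$. Let $M=n^4$. For $i\in[M]$, let $\mathcal E_i$ be the copy of $\mathcal E$ with the binary expansion of $i$ written in the last $d-1$ coordinates. Independently choose one uniformly random labeled point from each $\mathcal E_i$, and let $\D$ be uniform on these $M$ points. Any two of them are at distance at least $1$, so $\D\in\D(n,1)$.

In case (Y), Lemma \ref{lem-yes} shows that $\D$ is a switching distribution. It also gives a network of depth $3$ with accuracy $1$ and $O(d^{1+\eta})\le n^{1+\epsilon}$ parameters.

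In case (N), fix an $\mathcal E$ satisfying the conclusion of Lemma \ref{lem-no}, and let $\para(\F)\le s$. For each $i$, the last $d-1$ coordinates are constant on $\mathcal E_i$ and can be absorbed into the biases of the first layer. The resulting network belongs to $\Hyp(n,T,W)$. Hence $\F$ has accuracy at most $0.501$ on every $\mathcal E_i$, and Hoeffding's inequality gives
$$\PP\big(A_\D(\F)\ge0.51\big)\le\exp(-2\cdot0.009^2M).$$
This event depends on $\F$ only through its labeling of the $2d^2M$ points of $\bigcup_i\mathcal E_i$. By Lemma \ref{lem-vc}, there are $2^{O(s^2)}=2^{o(M)}$ such labelings. A union bound shows that NO holds with probability $1-o(1)$ given $\mathcal E$, and so with probability at least $0.9$ in total.
\end{proof}

We now prove Corollary \ref{cor-conj}.

\begin{proof}
Apply Theorem \ref{th-gen} with $\gamma=\epsilon/4$ in place of $\epsilon$. In the YES case, $n\le N_\D\le n^{1+\gamma}$.

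For (1), choose $N=n^{O(1)}$ with $N\ge p(s)$ for all $1\le s\le n^{1+\gamma}$. The promised size is at most $n^{(1+\gamma)(2-4\gamma)}\le n^{2-\gamma}$.

For (2), choose $N=\lceil n^{2+3\gamma}\rceil$. For large $n$, we have $N\ge N_\D^2\psi(N_\D)$ and $N^{1-4\gamma}\le n^{2-\gamma}$.

In either case, run $\Alg$ on several independent samples $\Dtr\sim\D^N$. Accept if some output has at most $n^{2-\gamma}$ parameters and accuracy at least $0.51$. The accuracy can be computed exactly in polynomial time, since $\D$ is given by a list. This accepts YES instances with high probability and never accepts NO instances. Hence $\NP=\RP$.
\end{proof}

\section{Proof of Theorem \ref{th-up}}\label{app-up}

\begin{proof}
For each $a\in[n]$, use linear programming to find an affine function $\ell_a$ with $y\,\ell_a(x)\ge1$ for all $(x,y)\in\Dtr$ with $nx_1=a$. Output the network of Lemma \ref{lem-switch}. It memorizes $\Dtr$ and has $O(n^2)$ parameters. If some $nx_1\notin[n]$ or some program is infeasible, use Proposition \ref{prop-rote} instead. This does not happen for a switching distribution.

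On $\{x\in[0,1]^n:nx_1\in[n]\}$, the output belongs to the class of classifiers that are a halfspace on each of the $n$ slices. This class has VC dimension at most $n(n+1)\le2N_\D^2$. By \cite{behw}, given $O((v\ln(2/\epsilon)+\ln(1/\delta))/\epsilon)$ samples, with probability at least $1-\delta$ every consistent member of a class of VC dimension $v$ has error at most $\epsilon$. The theorem follows.
\end{proof}

\section{Proof of Theorem \ref{th-owf}}\label{app-owf}

We use three known results.

\begin{lemma}[\cite{iluby}]\label{lem-inv}
Assume that one-way functions do not exist. Let $f_m(\xi)$ be computable in time polynomial in $m$, where $\xi$ is a uniform bit string of length polynomial in $m$. There is a randomized polynomial-time algorithm $\mathrm{Inv}$ such that, for all large $m$, the pairs $(\xi,f_m(\xi))$ and $(\mathrm{Inv}(1^m,f_m(\xi)),f_m(\xi))$ have total variation distance at most $1/m$.
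\end{lemma}

\begin{lemma}[\cite{hlw}]\label{lem-hlw}
For every class of VC dimension $v$, there is a rule that predicts the label of the $j$-th of $j$ independent samples from the first $j-1$ labeled samples with error probability $O(v/j)$, for every distribution labeled by a member of the class.
\end{lemma}

\begin{lemma}[\cite{hill,ggm}]\label{lem-prf}
If one-way functions exist, there is a polynomial-time computable family $f_K:\{0,1\}^n\to\{-1,1\}$, $K\in\{0,1\}^n$, with the following property. Every efficient oracle algorithm distinguishes $f_K$, for uniform $K$, from a uniformly random function with advantage at most $1/n$ for infinitely many $n$.
\end{lemma}

\subsection{The posterior predictor}

Fix a generator and $n$. By discarding at most half of the samples, assume that $N\ge2$ is a power of two; the case $N=1$ is trivial. Let $\PP$ be the joint law of $\D\sim\G(1^n)$ and $(x_i,y_i)_{i\le N}\sim\D^N$. Write
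$$Z_j=(x_1,y_1,\dots,x_{j-1},y_{j-1},x_j),$$
and let $p_j$ be the conditional law of $y_j$ given $Z_j$. The \emph{posterior predictor} chooses $j$ uniformly from $\{N/2+1,\dots,N\}$ and draws $\hat y$ from $p_j$. Let $\err(\D)$ be the probability that $\hat y\ne y_j$, given $\D$.

\begin{lemma}\label{lem-post}
There is an absolute constant $C_1$ such that $\err(\D)\le3C_1N_\D^2/N$ with probability at least $1-1/(2n)$ over $\D$.
\end{lemma}
\begin{proof}
Let $E$ be an event of positive probability, determined by $\D$, on which $N_\D\le s$. Let $\PP'=\PP(\cdot\mid E)$, with expectation $\E'$, and let $p'_j$ be the law of $y_j$ given $Z_j$ under $\PP'$. The density of $\PP'$ with respect to $\PP$ is at most $1/\PP(E)$. The chain rule for relative entropy therefore gives
\begin{equation}\label{eq-chain}
\sum_{j=1}^N\E'\,\KL(p'_j\,\|\,p_j)\le\ln(1/\PP(E)).
\end{equation}
Let $y^\circ$ be a label of smallest probability under $p_j'$, and put $q'=p'_j(y^\circ)$ and $q=p_j(y^\circ)$. Then $\E'q'$ is the least error probability, under $\PP'$, of any prediction of $y_j$ from $Z_j$. Every $\D$ in $E$ has finite support and is labeled by a network with at most $s$ parameters. So Lemmas \ref{lem-vc} and \ref{lem-hlw} give $\E'q'=O(s^2/j)$. Given $Z_j$, the error probability of $\hat y$ under $\PP'$ is at most
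$$q'+q\le3q'+2\big(\sqrt q-\sqrt{q'}\big)^2\le3q'+2\,\KL(p'_j\,\|\,p_j).$$
Averaging over $j$ and using \eqref{eq-chain}, we obtain an absolute constant $C_1$ with
\begin{equation}\label{eq-cond}
\E[\err(\D)\mid E]\le C_1\big(s^2+\ln(1/\PP(E))\big)/N .
\end{equation}

For $s\ge n$, let $E_s$ be the event that $N_\D=s$ and $\err(\D)>3C_1s^2/N$. If $\PP(E_s)\ge1/(4ns^2)$, then $\ln(1/\PP(E_s))\le\ln(4s^3)\le2s^2$, which contradicts \eqref{eq-cond}. Hence $\sum_s\PP(E_s)\le\sum_{s\ge1}1/(4ns^2)<1/(2n)$.
\end{proof}

\subsection{The proof of Theorem \ref{th-owf}}

\begin{proof}
{\bf (1) implies (2).} The integer $m=(n+N)^2+n\ge2nN$ determines $n$ and $N$. Let $\xi$ contain the random bits for $\G$, for the samples and for $j$, and let $f_m(\xi)=Z_j$. Apply the algorithm of Lemma \ref{lem-inv} to $Z_j$, and predict the label $y_j$ determined by the string that it returns.

The expected total variation distance between this prediction and $p_j$ is at most $1/(2nN)$. By Markov's inequality, its conditional expectation given $\D$ is at most $1/N$, except with probability $1/(2n)$. By Lemma \ref{lem-post}, for a fraction at least $1-1/n$ of the distributions $\D$, the prediction errs with probability at most $(3C_1+1)N_\D^2/N$.

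It remains to output a memorization network. The algorithm $\Alg$ draws $j$ and the random bits of $\mathrm{Inv}$, and fixes them together with the first $j-1$ samples. With the test point in the role of $x_j$, the prediction is then a Boolean circuit of size polynomial in $n$ and $N$. Modify this circuit to return the given label on each point of $\Dtr$. Since the label is a function of the point under $\D$, this cannot increase the error.

For multiples $t,\tau$ of $2^{-b(n)}$, the indicator of $t\ge\tau$ equals $\sigma(2^{b(n)}(t-\tau)+1)-\sigma(2^{b(n)}(t-\tau))$. So a network can extract the bits of the test point one after another. It computes a NAND gate on bits $t,t'$ as $1-\sigma(t+t'-1)$. Thus the circuit can be converted to a network in polynomial time. On datasets whose coordinates are not multiples of $2^{-b(n)}$, the algorithm uses Proposition \ref{prop-rote}.

{\bf (2) implies (3).} Choose a polynomial $N(n)$ that is at least $100\,CN_\D^2$ for every $\D$ produced by the generator. The expected accuracy is at least $0.99(1-1/n)$.

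{\bf (3) implies (1).} Suppose that one-way functions exist. Let the generator choose a uniform key $K$ for the family of Lemma \ref{lem-prf}, and output the distribution of $(x,f_K(x))$ for uniform $x\in\{0,1\}^n$. Then $\D\in\D(n,1)$, and $N_\D\le n^{O(1)}$ by the conversion above. Given an oracle, run the algorithm of (3) on $N$ random points labeled by the oracle, and test its output on one more random point. For the oracle $f_K$, the test succeeds with probability at least $0.51$ for all large $n$. For a uniformly random function, it succeeds with probability at most $1/2+N2^{-n}$. This contradicts Lemma \ref{lem-prf}.
\end{proof}

\end{document}
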